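# UNIVERSALITY OF NODE-CAPACITATED ROUTING IN LADDERS AND GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study node-capacitated multicommodity flows in undirected planar graphs with all terminals on the outer face. For a ring, Frank, Shepherd, Tandon and Végh proved that node-weights 0, 1 and 2 suffice to certify infeasibility, and that a feasible instance with integer data has a half-integral solution. We show that rings with parallel chords (ladders) already contain all of linear and integer programming. Every rational polytope is an affine image of the set of feasible multiflows in a ladder of polynomial size, and for every $k$ its $1/k$-integral points are exactly the images of the $1/k$-integral multiflows. The same holds for two commodities joining the opposite corners of a subdivided grid. Hence in both classes the denominators of the flows and the node-weights of the certificates are unbounded, and deciding whether a $1/k$-integral solution exists is strongly NP-complete for each fixed $k$.

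We also prove that weights 0, 1 and 2 suffice in all subdivisions of a graph if and only if its cycles are node-disjoint, and that bounded weights suffice if and only if its cycles are edge-disjoint.

## 1 Introduction

Throughout, $G=(V,E)$ is a connected undirected **supply** graph, and $h$ assigns a nonnegative **demand** to each unordered pair of nodes. The pairs of positive demand are the **commodities**, and their members are the **terminals**. A **multiflow** $\varphi$ gives nonnegative weights to the paths of $G$ so that the paths joining a pair $f$ have total weight $h(f)$. The **occupancy** $\ell_\varphi(e)$ of an edge is the total weight of the paths using it. The occupancy $o_\varphi(v)$ of a node is the total weight of the paths having $v$ as an internal node. Given **node-capacities** $c:V\to\mathbf R_+$, we call $\varphi$ **feasible** if $o_\varphi\le c$.

A vector or a multiflow is **$1/k$-integral** if it becomes integral when multiplied by $k$. An integral multiflow is a **routing**. A capacity on an edge can be expressed by subdividing the edge and giving that capacity to the new node. A node is made **unlimited** by giving it the total demand as its capacity.

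For edge-capacities, the theorem of Okamura and Seymour [13] settles the case of planar graphs with all terminals on the outer face: cuts decide feasibility, and integer data admit half-integral solutions. Frank, Shepherd, Tandon and Végh [5] used it to solve the node-capacitated problem in a **ring**, that is, a cycle. Cuts have to be replaced by so-called double-cuts, but half-integrality persists. They asked for an exact algorithm for routings, which was later found by Frank, Király and Kotnyek [4], and for further half-integrality theorems.

The natural place to look for such theorems is the rest of the Okamura–Seymour class. We show that there the node-capacitated problem is **universal**: it represents every rational polytope, together with its lattice points. This happens already in two very restricted subclasses.

A **ladder** consists of two disjoint paths, the top and the bottom **rail**, joined by pairwise disjoint, non-crossing edges called **rungs**. Two of these, the **end rungs**, join the first nodes and the last nodes of the rails. A rail may have any positive number of edges between consecutive rungs. Thus a ladder is a ring with parallel chords. It is outerplanar and has maximum degree at most three. Our first class consists of ladders with arbitrary demands. The second consists of square grids, with some edges subdivided, and two commodities joining opposite corners.

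We end this section with some notation. For a function $p$ and a set $S$, let $p(S):=\sum_{s\in S}p(s)$. The **cut** $\delta(X)$ is the set of edges with exactly one end in $X$. It is a **bond** if both $X$ and $V-X$ induce connected graphs. The **load** $L_h(K)$ of $K=\delta(X)$ is the total demand of the pairs separated by $X$, and $d_h(v):=L_h(\delta(v))$. Every multiflow satisfies

$$\ell_\varphi(K)\ge L_h(K)\qquad\text{and}\qquad \ell_\varphi(\delta(v))=2o_\varphi(v)+d_h(v). \tag{1}$$

A function $\gamma$ on $E$ is **Eulerian** if it is integer-valued and $\gamma(\delta(v))$ is even for every node $v$. Then $\gamma(K)$ is even for every cut $K$.

In a ring with non-crossing chords, the inner faces are called **cells** and the edges of the outer face are called **ring edges**. The cells form a tree whose edges correspond to the chords. The bonds are the sets $K(e,e')$ consisting of two distinct ring edges $e,e'$ and the chords on the tree path between their cells. In particular, $\delta(v)=K(e,e')$ for the two ring edges at $v$.

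## 2 The edge-cut criterion and earlier work

The only result on multiflows needed for our main theorem is the following capacitated form of the theorem in [13].

**THEOREM 2.1 (Okamura and Seymour)** *Let $G$ be a connected plane graph with all terminals on the outer face. Suppose that $g:E\to\mathbf R_+$ satisfies $g(K)\ge L_h(K)$ for every bond $K$. Then there is a multiflow $\varphi$ with $\ell_\varphi\le g$. If $g$ and $h$ are integral and $g(\delta(v))+d_h(v)$ is even for every node $v$, then $\varphi$ can be chosen integral.*

This theorem covers the edge-capacitated problem in both of our classes. The second class is also covered by Hu's two-commodity theorem [8]. In outerplanar graphs, even the existence of an edge-capacitated routing is characterized by a theorem of Frank [3], and it can be decided in polynomial time when the data are polynomially bounded. In general planar graphs that question is NP-complete, already for two commodities on one face (Naves [12]).

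For node-capacities, Lee, Mendel and Moharrami [10] proved an approximate theorem. In the Okamura–Seymour class, the node-cut condition guarantees that a constant fraction of every demand can be sent. They also gave an outerplanar example in which that condition is not sufficient. This leaves room for an exact theorem with a richer family of certificates, like the one that holds in rings. For maximum node-capacitated multiflows in arbitrary graphs, Hirai [7] determined the objective functions that admit bounded denominators. The two-commodity objective is not among them.

Universality is known for *directed* networks. Itai [9] reduced linear programming to directed two-commodity flow, and Ding, Kyng and Zhang [2] made the reduction nearly linear. De Loera and Onn [1] represented every polytope, with its integer points, by a three-way transportation problem. Our theorem is of the same kind, but it concerns undirected planar networks whose edge-capacitated fractional problem is solved by cuts.

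## 3 The distance criterion and the main results

For node-weights $y:V\to\mathbf R_+$, let $s(f,y)$ be the minimum total weight of the internal nodes of a path joining the pair $f$. Let $Q(G,h)$ be the polyhedron of capacity vectors $c$ that admit a feasible multiflow. Sending every demand along a cheapest path shows that

$$\min\{y\cdot c: c\in Q(G,h)\}=\sum_f h(f)s(f,y). \tag{2}$$

Hence a feasible multiflow exists if and only if the **distance inequality** $y\cdot c\ge\sum_f h(f)s(f,y)$ holds for all $y\ge0$. We say that **weights up to $\kappa$ suffice** for $G$ if, for all $h$ and $c$, it is enough to require this inequality for $y\in\{0,1,\dots,\kappa\}^V$. The case $\kappa=2$ is the **double-cut criterion**.

**THEOREM 3.1 ([5])** *Weights up to 2 suffice for every ring. If $h$ and $c$ are integral and a feasible multiflow exists in a ring, then there is a half-integral one, and there is a routing that is feasible for $c+1$.*

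Our main result is the following.

**THEOREM 3.2** *Given an $m\times n$ integer matrix $A$ and a positive integer $U$, one can construct in polynomial time a graph $G$, integer demands $h$, integer node-capacities $c$, distinct nodes $v_1,\dots,v_m$ of capacity at least $U$, and an affine map $\pi:\mathbf R^E\to\mathbf R^n$ with the following properties. Let $b\in\mathbf R^m$ satisfy $\|b\|_\infty\le U$, and subtract $b_i$ from the capacity of $v_i$ for each $i$.*

(i) *If $\varphi$ is a feasible multiflow, then $x=\pi(\ell_\varphi)$ satisfies $Ax\ge b$.*

(ii) *Every $x$ with $Ax\ge b$ and $\|x\|_\infty\le U$ arises in this way.*

(iii) *Let $b$ be integral and let $k$ be a positive integer. If $\varphi$ in* (i) *is $1/k$-integral, then so is $x$. If $x$ in* (ii) *is $1/k$-integral, then $\varphi$ can be chosen $1/k$-integral.*

*The values of $h$ and $c$ are bounded by a polynomial in $m$, $n$, $U$ and $\max|a_{ij}|$. Either one of the following may be prescribed:*

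(A) *$G$ is a ladder;*

(B) *$G$ is a subdivided square grid, and there are two commodities, joining its opposite corners.*

A rational polytope can be written as $\{x:Ax\ge b\}$ with integer data. By Cramer's rule, it lies in a box whose size has polynomially many digits. This gives the following.

**Corollary 3.3** *In each of the classes* (A) *and* (B), *every rational polytope given by inequalities is an affine image of the set of feasible multiflows of an instance with integer data, constructible in polynomial time. For every $k$, its $1/k$-integral points are the images of the $1/k$-integral feasible multiflows.*

For example, the equation $qx=1$ gives a feasible instance on $(\log q)^{O(1)}$ nodes that has a $1/k$-integral solution only when $q$ divides $k$.

The double-cut criterion fails in much simpler graphs. The next theorem gives its exact range, up to subdivision.

**THEOREM 3.4** *Let $G$ be a connected graph.*

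(a) *Weights up to 2 suffice for every subdivision of $G$ if and only if no two cycles of $G$ share a node.*

(b) *There is a $\kappa$ such that weights up to $\kappa$ suffice for every subdivision of $G$ if and only if no two cycles of $G$ share an edge.*

Theorem 3.2 is proved in Section 4, and Theorem 3.4 in Section 5.

## 4 The proof

We begin with an outline. We choose large demands and edge values so that a prescribed family of cuts is tight, while all other bonds have a large surplus. The deviations of a feasible multiflow from these edge values then obey a simple linear system (Lemma 4.1). The task is to make this system express $Ax\ge b$.

In a ladder the difficulty is that only two edges connect what lies to the left of a cell with what lies to its right. Nevertheless, many *pairwise crossing* cuts can be tight at the same time, and each of them carries one number from one half of the ladder to the other (Lemma 4.4). We turn $Ax\ge b$ into a planar circuit (Lemma 4.3), use these cuts as its wires, and realize each gate by two cells (Lemma 4.5). The grid is easier and is treated last.

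### Tight cuts

Let $M$ be a positive integer. An **$M$-frame** consists of a 2-connected plane graph $G$, integer demands $h$ with terminals on the outer face, a function $g_0:E\to\mathbf Z$, and a family $\mathcal T$ of bonds, none of the form $\delta(v)$, such that

- $g_0(e)\ge M$ for every edge, and $g_0(\delta(v))+d_h(v)$ is even for every node;
- $g_0(K)=L_h(K)$ for $K\in\mathcal T$, and $g_0(K)\ge L_h(K)+M$ for every other bond.

Choose a set $E_0$ of **limited edges**, a set $V_0$ of **limited nodes**, and real numbers $\beta(v)$ with $|\beta(v)|\le M/2$ for $v\in V_0$. Give $e\in E_0$ the capacity $g_0(e)$, and give $v\in V_0$ the capacity

$$c(v):=\tfrac12\bigl(g_0(\delta(v))-d_h(v)\bigr)+\beta(v)\ \ge\ M/2+\beta(v).$$

All other nodes and edges are unlimited. The limited edges will be subdivided at the very end. Consider the following system for $\gamma:E\to\mathbf R$:

$$\gamma(K)\ge0\ \ (K\in\mathcal T),\qquad \gamma(\delta(v))\le2\beta(v)\ \ (v\in V_0),\qquad \gamma(e)\le0\ \ (e\in E_0). \tag{3}$$

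The passage from nodes to edges in the next lemma is that of [5, Lemma 4.2].

**Lemma 4.1** (a) *If $\varphi$ is feasible, then $\gamma=\ell_\varphi-g_0$ satisfies* (3). *If $\varphi$ is also $1/k$-integral, then $k\gamma$ is Eulerian.*

(b) *If $\gamma$ satisfies* (3) *and $\sum_e|\gamma(e)|\le M$, then there is a feasible $\varphi$ such that $\ell_\varphi-g_0$ agrees with $\gamma$ on all edges of every $K\in\mathcal T$ with $\gamma(K)=0$. If $k\gamma$ is Eulerian, then $\varphi$ can be chosen $1/k$-integral.*

**Proof.** Part (a) follows from (1). For (b), the function $g:=g_0+\gamma$ is nonnegative and satisfies $g(K)\ge L_h(K)$ for all bonds. Theorem 2.1 gives $\varphi$ with $\ell_\varphi\le g$. If $k\gamma$ is Eulerian, we apply the integral part of that theorem to $kg$ and $kh$. The capacities on $E_0$ are respected, and for $v\in V_0$ we have

$$2o_\varphi(v)\le g(\delta(v))-d_h(v)\le 2c(v).$$

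Finally, if $K\in\mathcal T$ and $\gamma(K)=0$, then $\ell_\varphi(K)\ge L_h(K)=g(K)$, so $\ell_\varphi=g$ on $K$. •

### A planar circuit

A **literal** is a term $x_j$ or $-x_j$.

**Claim 4.2** *We may assume that the left-hand side of each inequality is a sum of at least two literals, with repetitions allowed, and that both $x_j$ and $-x_j$ occur for every $j$. The total number $N$ of occurrences is polynomial in the encoding length of $A$.*

**Proof.** Put $x_{j,0}:=x_j$, and introduce variables $x_{j,r}$ for $2\le 2^r\le\max|a_{ij}|$. Require $x_{j,r}-x_{j,r-1}-x_{j,r-1}=0$, written as two inequalities. Expanding the coefficients in binary turns each original row into a sum of literals. Add terms $x_j-x_j$ where necessary, also for the new variables. The solutions of the two systems correspond bijectively, and $1/k$-integrality is preserved. •

The new inequalities have right-hand side 0. The solutions considered in (ii) are now bounded by $U':=U\max(1,\max|a_{ij}|)$. In both constructions the graph does not depend on $M$, and we take

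$$M:=4|E|NU'.$$

A **gate** has an ordered list of inputs and an ordered list of outputs, and it imposes conditions on their real values. We use three kinds.

- A **source** has no inputs and two or three outputs. Any two consecutive outputs have sum at most 0.
- A **sink** has two or three inputs, no outputs, and a **threshold** $\theta$. Any two consecutive inputs have sum at least $\theta$. Unless stated otherwise, $\theta=0$.
- An **adder** has one or two inputs and one output. The output is at most the sum of the inputs.

A **circuit** is a sequence of **levels**, each of which is an ordered list of gates. The list of all outputs of a level is identified, in order, with the list of all inputs of the next level. The identified pairs are the **wires**. The first level has no inputs, and the last has no outputs. A **solution** assigns values to the wires so that all gates are satisfied.

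**Lemma 4.3** *There is a circuit with $O(N^3)$ gates, whose first level has one two-output source for each variable, with the following properties.*

(a) *In every solution, the first outputs of these sources form a vector $x$ with $Ax\ge b$.*

(b) *Every such $x$ extends to a solution in which each wire carries a sum of at most $N$ literals.*

*Each $b_i$ is the threshold of one two-input sink, and nothing else depends on $b$.*

**Proof.** We may apply one gate at any place in the current list of wires, passing the other wires through one-input adders. Raising the output of an adder to the sum of its inputs cannot violate a later gate. So in proving (a) we may assume that all adders compute exact sums. We build three operations.

*Copy.* Extend $(w)$ to $(p,p',w,q',q)$ by two sources, and send $(p',w,q')$ into a sink. There remain $(p,q)$ with $p\le-p'\le w$ and $q\le -q'\le w$. The values $p=q=w$ are attained with $p'=q'=-w$.

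*Minimum.* Extend $(u,w)$ to $(u,p,z,q,w)$ by a three-output source, and send $(u,p)$ and $(q,w)$ into sinks. There remains $z$ with $z\le-p\le u$ and $z\le -q\le w$. If $u=w$, then $z=w$ is attained with $p=q=-w$.

*Swap.* This is a version for inequalities of the familiar crossover made of three additions (cf. [11]). Extend $(u,w)$ to $(p',p,u,w,q,q')$ by two sources. Taking two minima gives $(p',\hat u,\hat w,q')$, where $\hat u\le\min(p,u)$ and $\hat w\le\min(w,q)$. Add $\hat u$ and $\hat w$, copy the sum, and add the two copies to $p'$ and $q'$, respectively. The two results are at most

$$-p+\hat u+\hat w\le w\qquad\text{and}\qquad \hat u+\hat w-q\le u .$$

The values $(w,u)$ are attained with $p=\hat u=u$ and $q=\hat w=w$.

Now start with the first level. If the first output of source $j$ is $x_j$, then the second is at most $-x_j$. By copying, produce one wire for each occurrence of a literal. By $O(N^2)$ swaps, make the wires of each inequality consecutive. For inequality $i$, add all its wires except the last, and send this sum and the last wire into a sink of threshold $b_i$.

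Each operation returns at most its intended value, which proves (a). The choices displayed above attain the intended values, which proves (b). There are $O(N^2)$ levels, each with $O(N)$ gates. •

### Wires in a ladder

Fix a **central rung** $r_0$ of a ladder, other than an end rung. It divides the cells into two **halves**. The words *inner* and *outer* will mean nearer to and farther from $r_0$. In each cell, the two rail edges meeting its inner rung are its **guards**. All other rail edges are **ports**.

The ladder is **wired** if its ports are partitioned into pairs, called wires, as follows.

- Each wire has a top port and a bottom port, and they lie in opposite halves. Thus the wires form two **families**, according to the half containing the top port.
- Within a family, the order of the top ports from the outside towards the centre agrees with the corresponding order of the bottom ports. We write $w'<w$ if $w'$ comes first.

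Let $\mathcal T$ consist of the **guard cuts**, each formed by the two guards of a cell, and the **wire cuts** $K(e,e')$, where $e,e'$ are the two ports of a wire.

**Lemma 4.4** *For every wired ladder and every $M$, one can find in polynomial time $h$ and $g_0$ that form an $M$-frame with this family $\mathcal T$. The total demand is $O(M|E|^2)$.*

**Proof.** Call a path **straight** if it has at most one edge in each member of $\mathcal T$. We claim that every bond $K=K(e,e')\notin\mathcal T$ has at least two edges on some straight path.

Each member of $\mathcal T$ has exactly one edge on each rail and contains no end rung. So a rail together with both end rungs is a straight path. This proves the claim unless, say, $e$ is a top edge in a cell $F$ and $e'$ is a bottom edge in a cell $F'$.

*Case 1: $F$ and $F'$ lie in the same half.* Let $P$ be the boundary of the inner one of these cells, with its inner rung deleted. The end edges of the path $P$ are the guards of this cell. A wire cut meets $P$ in its port if that port lies in this cell, in the outer rung if the port lies farther out, and otherwise not at all. Hence every subpath of $P$ that misses one of the end edges is straight. If $F=F'$, then $P$ contains $e$ and $e'$, which are not both guards. If $F\ne F'$, then $P$ contains one of $e,e'$ and a rung of $K$. In either case a suitable subpath exists.

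*Case 2: the halves differ, and $e$ or $e'$ is a guard.* This guard and the inner rung of its cell form a straight path with both edges in $K$.

*Case 3: the halves differ, and both edges are ports.* Then $e$ and $e'$ belong to distinct wires $w$ and $w'$ of the same family. Suppose that $w'<w$. Let $P$ start with $e$, follow the top rail past the centre to the outer rung $r$ of $F'$, use $r$, and follow the bottom rail inwards until it has used $e'$. We check that $P$ is straight.

- It contains no bottom guard, so it meets each guard cut at most once.
- Let $u$ be a wire of the same family as $w$. The path contains the top port of $u$ only if $u\ge w$. It contains another edge of the cut of $u$ only if $u\le w'$, and then exactly one, namely $r$ or the bottom port.
- Let $u$ be a wire of the other family. Its bottom port is not on $P$. Its top port is on $P$ only if it lies on the inner side of $r$, whereas $r$ belongs to the cut of $u$ only if that port lies on the outer side.

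If $w<w'$, exchange the roles of the two rails. This proves the claim.

Take one such path for each bond outside $\mathcal T$, and take every edge as a one-edge path. Give each member of this list weight $M$. Let $h$ be the demands that these paths fulfil, and let $g_0$ be their edge occupancy. A path with $j$ edges in a cut $K$ contributes $2M\lfloor j/2\rfloor$ to $g_0(K)-L_h(K)$. This gives the conditions on bonds, and the parity condition follows from (1). •

### Gates in a ladder

Take the circuit of Lemma 4.3. Put the gates of the odd levels into the left half and those of the even levels into the right half. In each half, list the gates from the outside towards the centre, level by level, keeping the order within each level. (This order is familiar from queue layouts of levelled planar graphs [6].) Each gate receives two consecutive cells.

- The outer one is its **input cell**. Its bottom side consists, from the outside inwards, of one port for each input, followed by a guard. Its top side is a single guard.
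- The inner one is its **output cell**. Its top side consists of one port for each output, followed by a guard. Its bottom side is a single guard.

In a cell $F$, write $a_F$ for the guard that follows the (possibly empty) list of ports, and $a'_F$ for the other guard. Let $F^+$ be the next cell inwards in the same half. The outputs of a level and the inputs of the next level are listed in the same order, so the wires of the circuit make this a wired ladder.

```
              a'_F              output     a_{F+}
   *-------------------------*----------o----------*
   |            F            |         F+          |   --> centre
   o-------*-------o---------*---------------------o
    input 1 input 2    a_F           a'_{F+}
```

*Figure 1: An adder with two inputs, lying between other gates. Stars mark the limited nodes.*

We limit the following nodes and edges, with $\beta=0$ unless stated otherwise.

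1. The top end of $r_0$, and the common node of $a_F$ and $a'_{F^+}$ whenever $F^+$ exists.
2. For a source with output cell $F$: the edge $a'_F$ and the nodes between consecutive ports.
3. For a sink with input cell $F$: the edge $a'_F$ and the nodes between consecutive ports, the latter with $\beta=-\theta$.
4. For an adder with input cell $F$: the edge $a'_{F^+}$, the node between the two outermost bottom edges of $F$, and the node between $a'_F$ and the output port.

System (3) is easier to read in other coordinates. Let $F_1$ and $F_2$ be the innermost cells of the left and the right half. Both are output cells. Given $\gamma$, define

$$\sigma_{F_1}:=-\gamma(a_{F_1}),\qquad \sigma_{F_2}:=\gamma(r_0)-\sigma_{F_1},\qquad \sigma_F:=\sigma_{F^+}+\gamma(r),$$

where $r$ is the rung between $F$ and $F^+$. For a ring edge $e$ of a cell $F$, put

$$t(e):=\tfrac12\bigl(\sigma_F+\gamma(e)\bigr).$$

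Then $t(a_{F_1})=0$. Summing over the rungs between two cells gives

$$\tfrac12\gamma(K(e,e'))=\begin{cases}t(e)+t(e')&\text{if $e,e'$ lie in opposite halves,}\\ t(e)+t(e')-\sigma_F&\text{otherwise,}\end{cases} \tag{4}$$

where $F$ is the inner one of the two cells. This formula also applies to the cuts $\delta(v)$. Define the **value** $z(w)$ of a wire $w$ to be the $t$-value of its top port.

**Lemma 4.5** (a) *If $\gamma$ satisfies* (3), *then $z$ is a solution of the circuit. If $k\gamma$ is Eulerian, then $z$ is $1/k$-integral.*

(b) *Every solution $z$ of the circuit arises from a solution $\gamma$ of* (3) *such that $\gamma(K)=0$ for all $K\in\mathcal T$ and $\|\gamma\|_\infty\le3\|z\|_\infty$. If $z$ is $1/k$-integral, then $k\gamma$ is Eulerian.*

**Proof.** (a) By (4), the guard cuts and the nodes in item 1 give

$$\sigma_F\le t(a_F)+t(a'_F),\qquad t(a_F)+t(a'_{F^+})\le\sigma_{F^+},\qquad t(a_{F_1})+t(a_{F_2})\le0. \tag{5}$$

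The second inequality, combined with the first one for $F^+$, yields $t(a_F)\le t(a_{F^+})$. Since $t(a_{F_1})=0$ and $t(a_{F_2})\le 0$, we obtain

$$t(a_F)\le0\quad\text{for every cell }F. \tag{6}$$

If $a'_F$ is limited, then $t(a'_F)\le\sigma_F/2$. By (5) and (6), it follows that

$$\sigma_F\le0\quad\text{whenever $a'_F$ is limited.} \tag{7}$$

The wire cuts say that the bottom port of each wire $w$ has $t$-value at least $-z(w)$.

We now check the gates. For consecutive outputs $w,w'$ of a source, item 2 and (7) give $z(w)+z(w')\le\sigma_F\le0$. For consecutive inputs of a sink, item 3 and (7) give $-z(w)-z(w')\le\sigma_F-\theta\le-\theta$.

Consider an adder with input cell $F$ and output $w$. Let $e_1,e_2$ be the two outermost bottom edges of $F$, in this order. Item 4, together with (5) and (7), gives

$$t(e_1)+t(e_2)\le\sigma_F\le t(a_F)+t(a'_F),\qquad t(a'_F)+z(w)\le\sigma_{F^+}\le0 .$$

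Therefore $z(w)\le t(a_F)-t(e_1)-t(e_2)$. If there is one input, then $e_2=a_F$, and the right-hand side is at most the value of that input. If there are two inputs, then by (6) it is at most their sum.

Suppose that $k\gamma$ is Eulerian. Then all $k\sigma_F$ are integers, and $k\gamma$ is even on every cut. Applying (4) with $e'=a_{F_1}$ shows that $kt$ is integral.

(b) Put $t=z(w)$ on the top port and $t=-z(w)$ on the bottom port of each wire $w$. Put $t=0$ on the end rungs and on all guards $a_F$. If $F$ is the input cell of an adder with output $w$, let $\sigma_F=t(a'_F)=-z(w)$. For every other cell, let $\sigma_F=t(a'_F)=0$.

Define $\gamma(e):=2t(e)-\sigma_F$ for a ring edge $e$ of $F$. On the rung between $F$ and $F^+$ let $\gamma$ be $\sigma_F-\sigma_{F^+}$, and let $\gamma(r_0):=0$. Since $\sigma_{F_1}=\sigma_{F_2}=0$, this $\gamma$ has the prescribed coordinates $\sigma$ and $t$.

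The wire cuts, the limited edges and all inequalities in (5) hold with equality. So does the condition at the node between $a'_F$ and the output port of an adder. The conditions at the remaining limited nodes are precisely the conditions of the gates. The bound on $\gamma$ is immediate. If $kz$ is integral, then so are $kt$ and $k\sigma$, and (4) shows that $k\gamma$ is Eulerian. •

**Proof of Theorem 3.2 for (A).** Take the frame given by Lemma 4.4, with the limits above. Let $v_i$ be the limited node between the ports of the sink with threshold $b_i$. Let $\pi(\ell)$ list the values of the wires of the original variables, computed from $\gamma=\ell-g_0$. Lemmas 4.1(a), 4.5(a) and 4.3(a) give (i) and the first half of (iii).

Given $x$ as in (ii), Lemmas 4.3(b) and 4.5(b) yield a solution $\gamma$ of (3) with $\sum_e|\gamma(e)|\le3|E|NU'\le M$. Apply Lemma 4.1(b). The value of a wire depends only on edges of its wire cut and on $a_{F_1}$. On these edges $\ell_\varphi-g_0=\gamma$, so $\pi(\ell_\varphi)=x$. This proves (ii) and the second half of (iii). All limited edges lie on the rails, so subdividing them leaves a ladder. •

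### The grid

Let $m$ now count all inequalities obtained in Claim 4.2, and put $s:=3N+2m+1$. The grid has nodes $(p,q)$ with $0\le p,q\le s$, where $p$ is the row and $q$ is the column. **Row cut** $p$ consists of the vertical edges between rows $p-1$ and $p$. **Column cut** $q$ consists of the horizontal edges between columns $q-1$ and $q$. Let $\mathcal T$ be the family of these $2s$ cuts.

Put $g_0=sM$ on the boundary edges and $g_0=M$ on all other edges. Give each pair of opposite corners the demand $(3s-1)M/2$.

**Claim 4.6** *These data form an $M$-frame.*

**Proof.** All the numbers are even, since 4 divides $M$. A bond contains either no boundary edge or exactly two. In the first case its load is 0. If its boundary edges lie on the same side or on adjacent sides of the square, its load is at most $(3s-1)M/2\le2sM-M$.

Otherwise its load is $(3s-1)M$, and by symmetry we may assume that it separates the top side from the bottom side. It then meets each of the $s+1$ vertical lines, which accounts for $(3s-1)M$. Either it is a row cut, or it has a further edge. •

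**Proof of Theorem 3.2 for (B).** Number the occurrences of literals $l=1,\dots,N$. Let $i(l)$ be the inequality containing $l$. Let $l^+\ne l$ be the next occurrence of the same variable in cyclic order. The following cuts are called **active**:

- $R_l$, which is row cut $2l$, and $S_i$, which is row cut $2N+2i$;
- $C_l$, which is column cut $3l-1$, and $C'_l$, which is column cut $3l$.

For each $l$, define three nodes, called **joints**:

$$J_l:=(2l,\,3l-2),\qquad J'_l:=(2l^+,\,3l-2),\qquad J''_l:=(2N+2i(l),\,3l).$$

Each joint has exactly two edges in active cuts. For $J_l$ these cuts are $R_l$ and $C_l$, for $J'_l$ they are $R_{l^+}$ and $C_l$, and for $J''_l$ they are $S_{i(l)}$ and $C'_l$. Call these edges **free**.

Let $T_l$ be the right neighbour of $J'_l$ if the literal $l$ is positive, and the right neighbour of $J_l$ if it is negative. The edge of $C'_l$ at $T_l$ is also called free.

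Limit all edges that are not free, all joints, and all nodes $T_l$. For each inequality $i$, choose one $l$ with $i(l)=i$, and put $v_i:=J''_l$ and $\beta(v_i):=-b_i$. Elsewhere let $\beta=0$.

Suppose that $\gamma$ satisfies (3). In an inactive member of $\mathcal T$ all edges are limited, so $\gamma$ vanishes on each of them. Fix a variable $x_j$, and let $l$ run over its occurrences. Then

$$\sum_l\bigl(\gamma(R_l)+\gamma(C_l)\bigr)=\sum_l\bigl(\gamma(\delta(J_l))+\gamma(\delta(J'_l))\bigr)+\sum_e\gamma(e),$$

where $e$ runs over the limited edges of these cuts $R_l$ and $C_l$. Every term on the left is nonnegative, and every term on the right is nonpositive. So all the terms are zero.

Each of these cuts and joints has two free edges, which therefore carry opposite values. Follow the cyclic sequence $J_l,C_l,J'_l,R_{l^+},J_{l^+},\dots$ to find a number $x_j$, the same for all occurrences $l$, such that

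- the horizontal and vertical free edges at $J_l$ carry $2x_j$ and $-2x_j$, respectively;
- those at $J'_l$ carry $-2x_j$ and $2x_j$.

Define $\pi$ by reading $x_j$ off one such edge for each original variable.

Let $\lambda_l=\pm x_j$ be the value of the literal $l$. The left edge at $T_l$ carries $-2\lambda_l$, and both vertical edges at $T_l$ carry 0. So its right edge carries at most $2\lambda_l$. The cut $C'_l$ then forces the horizontal free edge at $J''_l$ to carry at least $-2\lambda_l$. Hence the vertical free edge at $J''_l$ carries at most $2\lambda_l+2\beta(J''_l)$. Consequently

$$0\le\gamma(S_i)\le2\sum_{l:\,i(l)=i}\lambda_l-2b_i ,$$

that is, $Ax\ge b$. With Lemma 4.1(a), this proves (i).

At the node $(2l-1,3l-2)$, the edge to $J_l$ carries $-2x_j$ and the other three edges carry 0. So $kx_j$ is an integer whenever $k\gamma$ is Eulerian.

Conversely, let $x$ be as in (ii). Put $\gamma=0$ on the limited edges, and give the free edges the values found above, with equality in each bound. Then (3) holds, $\|\gamma\|_\infty\le4U'$, and $\gamma(R_l)=\gamma(C_l)=0$ for all $l$. If $kx$ and $b$ are integral, then all values of $k\gamma$ are even. Lemma 4.1(b) gives (ii) and completes (iii). Finally, subdivide the limited edges. • •

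## 5 The weights in the distance criterion

All our lower bounds rest on one observation.

**Lemma 5.1** *Let $c$ be positive at two nodes $u$ and $v$, and let $q>0$. Add $\beta_u$ to $c(u)$ and $\beta_v$ to $c(v)$. Suppose that, for all $(\beta_u,\beta_v)$ near the origin, the resulting vector lies in $Q(G,h)$ if and only if $\beta_u+q\beta_v\ge0$. If weights up to $\kappa$ suffice for $G$, then $\kappa\ge q$.*

**Proof.** Near the origin, this half-plane is defined by the finitely many distance inequalities with $y\in\{0,\dots,\kappa\}^V$. One of them must define its boundary line. For that one, $y(v)=q\,y(u)$ and $y(u)\ge1$. •

**Corollary 5.2** *In each of the classes* (A) *and* (B) *there are graphs on $r^{O(1)}$ nodes, with demands of the prescribed kind, for which weights smaller than $2^r$ do not suffice.*

**Proof.** Apply Theorem 3.2 with $U=1$ to the system $2^rx\ge b_1$, $-x\ge b_2$. It is solvable exactly when $-b_1-2^rb_2\ge0$, and then $x=-b_2$ is a solution. Now use Lemma 5.1. •

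A single chord is enough to make the weights unbounded.

**Proposition 5.3** *For every positive integer $q$, there is a ring with one chord and $4q+10$ nodes for which weights smaller than $2q$ do not suffice.*

**Proof.** Take a wired ladder with two cells and $2q$ wires. The left cell has top ports $p_1,\dots,p_{2q}$, and the right cell has the corresponding bottom ports $p'_1,\dots,p'_{2q}$. Use the frame of Lemma 4.4.

Limit the edges $p'_1$, $p'_{2q}$ and both bottom guards. Limit the top end $v$ of the chord $r_0$, the nodes between $p_{2i-1}$ and $p_{2i}$ for $1\le i\le q$, and the nodes between $p'_{2i}$ and $p'_{2i+1}$ for $1\le i<q$. Let $u$ be the node between $p_1$ and $p_2$. Put $\beta=0$ except at $u$ and $v$. After the limited edges are subdivided, there are $4q+10$ nodes.

In a solution of (3), the guard cuts make $\gamma$ nonnegative on both top guards. Hence $\gamma(r_0)\le2\beta(v)$. The sum of $\gamma$ over all ports is at most $2\beta(u)$. Adding the $2q$ wire cuts therefore gives

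$$\beta(u)+2q\beta(v)\ge0. \tag{8}$$

Conversely, assume (8). Put $\gamma(r_0)=2\beta(v)$, and put $\gamma=0$ on the guards, the end rungs, $p'_1$ and $p'_{2q}$. Determine $\gamma$ on $p_1$, and successively on $p_{2q},p_{2q-1},p'_{2q-1},p'_{2q-2},\dots,p_2$, by requiring equality at the wire cuts and at the limited nodes other than $u$. Adding the wire cuts again gives

$$\gamma(p_1)+\gamma(p_2)=-4q\beta(v)\le2\beta(u),$$

so (3) holds. By Lemma 4.1, inequality (8) characterizes feasibility for small $\beta$. Lemma 5.1 completes the proof. •

**Proof of Theorem 3.4.** We first prove necessity. A counterexample remains one if we subdivide its edges by unlimited nodes. It also remains one if we embed it as an induced subgraph in a larger graph whose other nodes have capacity 0.

If two cycles of $G$ share an edge, then $G$ contains two nodes joined by three internally disjoint paths. For any $q$, a suitable subdivision of $G$ then has an induced subgraph that is a subdivision of the graph of Proposition 5.3. So no bound $\kappa$ exists.

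For (a), it remains to treat two cycles with exactly one common node. We use the six-node example of [5]: a ring $u_1,\dots,u_6$ with $h(u_1u_4)=1$ and $h(u_2u_6)=2$. Make $u_2,u_4,u_6$ unlimited. Suppose that $\lambda$ units of the first commodity pass through $u_3$ and $\alpha$ units of the second pass through $u_1$. Then

$$o(u_1)=\alpha,\qquad o(u_3)=2-\alpha+\lambda,\qquad o(u_5)=3-\alpha-\lambda .$$

Take a second copy, marked by primes, and identify $u_1$ with $u'_3$ to form a node $w$. Every multiflow satisfies

$$o(u_3)+o(u_5)+2o(w)+4o(u'_1)+2o(u'_5)=15 .$$

These five occupancies determine the four parameters $\alpha,\lambda,\alpha',\lambda'$. Hence, near an interior choice of the parameters, the occupancies fill this hyperplane, and the admissible capacities fill the half-space above it. Lemma 5.1, applied to $u_3$ and $u'_1$, gives $\kappa\ge4$.

For sufficiency, suppose that the cycles of $G$ are edge-disjoint, and let $G'$ be a subdivision of $G$. Each block of $G'$ is an edge or a ring. All paths joining a given pair traverse the same blocks, entering and leaving them at the same nodes. So $h$ induces demands $h_B$ in each ring $B$, and multiflows for these demands can be chosen independently and concatenated. Let $\mu(v)$ be the total demand that passes from one block to another at $v$. Then $c\in Q(G',h)$ if and only if there are vectors $c_B\in Q(B,h_B)$ with

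$$\mu(v)+\sum_{B\ni v}c_B(v)\le c(v)\quad\text{for all }v.$$

By Theorem 3.1, each $Q(B,h_B)$ is described by inequalities with coefficients in $\{0,1,2\}$. If $v$ lies in just one ring $B$, substitute $c_B(v)=c(v)-\mu(v)$. When the cycles are node-disjoint, no auxiliary variable remains, and $Q(G',h)$ is described with coefficients in $\{0,1,2\}$.

In general, the number of remaining auxiliary variables depends only on $G$. Fourier–Motzkin elimination therefore describes $Q(G',h)$ by inequalities $y\cdot c\ge\eta$ whose integer coefficients are bounded in terms of $G$ alone. These coefficients are nonnegative, because $Q(G',h)$ is nonempty and closed upwards. By (2), each of these inequalities follows from the distance inequality for the same $y$. •

## 6 Routing and algorithmic aspects

In a ring, both the half-integral problem [5] and the integral problem [4] can be solved in polynomial time. Unless P = NP, neither result extends to our two classes.

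**THEOREM 6.1** *Fix a positive integer $k$. In each of the classes* (A) *and* (B), *it is NP-complete to decide whether a feasible $1/k$-integral multiflow exists. This holds even if all demands and capacities are polynomially bounded integers and a feasible $1/(2k)$-integral multiflow is known to exist.*

**Proof.** Membership in NP follows by describing each commodity by its flow on the edges. For hardness, take a 3-SAT formula with three literals in each clause. Write it as the usual system in variables $0\le\xi_j\le1$, with one inequality for each clause. Its integer solutions are the satisfying assignments, and $\xi\equiv\frac12$ is a solution. Substitute $\xi=kx$, and apply Theorem 3.2 with $U=2$. •

For $k=1$ and two commodities, the hardness of planar instances was known [12]. For even $k$, the corresponding edge-capacitated problems are decided by the cuts of Theorem 2.1.

The last assertion of Theorem 3.1 does survive in ladders. It follows by rounding the coordinates used in (4).

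**Proposition 6.2** *Let $G$ be a ring with non-crossing chords, and let $h$ and $c$ be integral. If a feasible multiflow $\varphi$ exists, then there is a routing that is feasible for $c+1$.*

**Proof.** Take any routing $\varphi_0$, disregarding the capacities. Put $g_0:=\ell_{\varphi_0}$ and $\gamma:=\ell_\varphi-g_0$. By (1), for all bonds $K$ and nodes $v$,

$$\tfrac12\gamma(K)\ge\tfrac12\bigl(L_h(K)-g_0(K)\bigr),\qquad \tfrac12\gamma(\delta(v))\le c(v)-o_{\varphi_0}(v), \tag{9}$$

and both right-hand sides are integers.

Root the tree of cells. Let $\sigma_F$ be the sum of $\gamma$ over the chords between $F$ and the root. For a ring edge $e$ of $F$, let $t(e):=(\sigma_F+\gamma(e))/2$. Then $\frac12\gamma(K(e,e'))=t(e)+t(e')-\sigma_F$, where $F$ is the cell nearest to the root on the corresponding tree path.

Replace $t$ by $\lfloor t+\frac12\rfloor$ and $\sigma$ by $\lfloor\sigma\rfloor$. Let $\gamma'$ be the edge function with these coordinates. It is Eulerian, and

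$$\gamma'(e)>\gamma(e)-1,\qquad \tfrac12\gamma(K)-1<\tfrac12\gamma'(K)<\tfrac12\gamma(K)+2$$

for all edges $e$ and bonds $K$. By integrality, $g_0+\gamma'\ge0$, the first inequality in (9) holds for $\gamma'$, and the second holds with $c(v)+1$ in place of $c(v)$. Theorem 2.1 gives a routing with edge occupancy at most $g_0+\gamma'$. By (1), it is feasible for $c+1$. •

Thus, in a feasible ladder instance with integer data, a routing with excess one always exists, while deciding whether excess zero is possible is NP-complete.

## 7 Conclusion

The method of [5] chooses edge-capacities that satisfy the cut inequalities and one further inequality for each node. This reduction is valid throughout the Okamura–Seymour class. In a ring every resulting inequality has two variables, which accounts for double-cuts and half-integrality. With parallel chords, the same system represents arbitrary linear inequalities. An exact node-capacitated Okamura–Seymour theorem can therefore promise neither bounded weights nor bounded denominators, even for outerplanar graphs or for two commodities. This gives a reason to seek approximate statements, such as the theorem of [10] and Proposition 6.2.

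The size of our graphs depends on the number of digits of $A$. The results therefore say nothing against strongly polynomial algorithms, and indeed Tardos's method [14] applies to all these fractional problems.

Our ladders use many chords and many commodities. We leave open the least number of chords that destroys half-integrality, and the complexity of exact routing in outerplanar graphs when the number of commodities is fixed and the data are written in binary.
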